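# The minimax rate of space annealing with Gaussian proposals on high-dimensional separable landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract** The annealing stochastic approximation Monte Carlo (ASAMC) algorithm discards all states whose energy exceeds the best value found by more than a margin $\Delta$. Liang (2007) asked which decreasing rate of the margin gives the fastest convergence. We give a minimax answer for energies that are sums of $n$ smooth periodic functions of one variable and a $k$-dimensional quadratic. We consider runs of $N\ge(n+k)^{12}$ iterations from a typical random start, where $n\ge(\log N)^5$ and $k\ge(n+\Delta)(\log N)^{12}$.

On one such energy, every search that makes isotropic Gaussian proposals, judges them by their energy, and keeps its margin at most $\Delta$ retains an error of order at least $n\log\log N/\log N$ with high probability. The acceptance rule and the step sizes may be adapted in any way. Conversely, a constant margin with no adaptive weights attains this order of error on the whole class, on average over the run and once the quadratic part is minimized out. Both results come from a theorem showing that accepted moves are approximate Langevin steps, at a temperature determined by the best energy found.

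**Keywords** Convergence rate · Lower bound · Record-to-record travel · Simulated annealing · Stochastic approximation Monte Carlo · Wang–Landau algorithm

## 1 Introduction

Training a multiple-layer perceptron (MLP) means minimizing an energy $U(x)$, $x\in\mathbb R^d$, made up of a training loss and a quadratic penalty. The dimension is large, and there may be many local minima. Simulated annealing (SA) escapes from local minima, but it is guaranteed to do so only when the temperature falls logarithmically (Hajek 1988).

The Wang–Landau algorithm (Wang and Landau 2001) and stochastic approximation Monte Carlo (SAMC; Liang et al. 2007) use a different device: they penalize the energy levels that have been visited too often. Liang (2007) added *space annealing*. His ASAMC algorithm is confined to energies below about $U_{\min}^{(t)}+\Delta$, where $U_{\min}^{(t)}$ is the lowest energy found by iteration $t$. He obtained a rate $1/\sqrt t$ for the probabilities of the energy levels, and contrasted it with the logarithmic rate of SA. He also posed the problem of finding the decreasing sequence of margins $\Delta_t$ that leads fastest to the global minimizers.

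That analysis fixes the energy and lets $t\to\infty$. So do the later convergence theorems of Liang et al. (2014) and Fort et al. (2015), and none of them says what happens as the dimension grows. The evidence on efficiency is mixed. Fort et al. (2014) proved that the adaptive penalty shortens the escape time exponentially in a three-state model, while Dayal et al. (2004) observed exponential slowdowns on spin glasses.

The available lower bounds do not decide the matter. Those of Hajek (1988) and Catoni (1992) concern the Metropolis rule with a prescribed schedule. The bound of Jägersküpper (2008) allows general isotropic search, but is compatible with geometric convergence.

In this paper we treat all acceptance rules at once. We work with a class of separable energies that have a large quadratic part, and with isotropic Gaussian proposals. For margins smaller than the dimension by a power of $\log N$, we prove that the best worst-case error per nonquadratic coordinate after $N$ iterations has order
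$$\frac{\log\log N}{\log N}.$$
The admissible run lengths extend from a polynomial in $d$ to a stretched exponential in $d$. Hence no partition, gain sequence, step size rule or margin sequence in this range gives ASAMC an error bound of the form $\mathrm{poly}(d)N^{-a}$ with $a>0$. The optimal order is attained without decreasing the margin, because a constant margin $\Delta$ produces the cooling schedule $\Delta/\log t$ by itself.

Several ideas behind the proofs are classical. Creutz (1983) used extra degrees of freedom as a heat bath at fixed total energy. Gelfand and Mitter (1991) and Roberts et al. (1997) derived diffusion limits for specific acceptance rules. Huse and Fisher (1986) argued heuristically that nearly degenerate wells leave a logarithmically decaying residual energy after slow cooling. Our exponential drift estimates follow the method of Hajek (1982). The contribution here is a bound that holds for every adaptive rule over very long runs, together with a matching upper bound.

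Section 2 describes the algorithms, and Sect. 3 presents the rates. Section 4 gives two examples. Section 5 discusses the scope of the results, and Sect. 6 concludes. Formal statements and proofs are in the Appendix.

## 2 Space annealing algorithms

### 2.1 Shrinking searches

Put $U_{\min}^{(t)}=\min_{j\le t}U(x_j)$. For $\Delta\ge0$, a *$\Delta$-shrinking search* is any algorithm whose iterations have the following form.

(i) Choose a step size $\sigma_t>0$ and a Borel set $B_t\subset(-\infty,U_{\min}^{(t)}+\Delta]$.

(ii) Draw $\xi_t\sim N(0,I_d)$, independently of everything so far, and propose $x'=x_t+\sigma_t\xi_t$.

(iii) Set $x_{t+1}=x'$ if $U(x')\in B_t$, and $x_{t+1}=x_t$ otherwise.

The choices in (i) may depend measurably on all earlier states and proposals, on auxiliary random numbers, and on the function $U$ itself.

### 2.2 ASAMC and record-to-record travel

ASAMC partitions the sample space by energy. It makes Metropolis moves for a density proportional to $\psi(x)e^{-\theta_{t,J(x)}}$, where $J(x)$ indexes the subregion of $x$ and the weights $\theta_t$ are updated by stochastic approximation. Subregions above the one containing the energy $U_{\min}^{(t)}+\Delta_t$ are removed.

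Suppose that $\psi$ is a function of the energy and that the subregions in use have bandwidth at most $h_0$. Draw the uniform variable for the Metropolis test before the proposal. The test then takes the form (iii). Thus ASAMC with Gaussian proposals is a $\Delta$-shrinking search with $\Delta=\sup_t\Delta_t+h_0$, whatever its gain sequence.

The spherical ("type II") moves of Liang (2007) are also covered. A step with uniform direction and $N(0,\sigma^2)$ radius has the law of $\sigma|e_1|\xi$, where $e$ is an independent uniform unit vector. It is therefore a Gaussian step with a random step size.

The simplest shrinking search takes $B_t=(-\infty,U_{\min}^{(t)}+\Delta]$. This is the *record-to-record travel* of Dueck (1993). It is what remains of ASAMC when $\psi=1$, the weights are switched off, and the ceiling is not rounded to a subregion boundary.

### 2.3 The temperature of a shrinking search

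Suppose that $x=(y,z)\in\mathbb R^n\times\mathbb R^k$, so that $d=n+k$, and that
$$U(x)=L(y)+\tfrac12|z|^2. \tag{1}$$
Define the nondecreasing sequence
$$\beta_t=\frac{k}{2U_{\min}^{(t)}}, \tag{2}$$
with $\beta_t=\infty$ if $U_{\min}^{(t)}\le0$.

The following heuristic explains why $\beta_t$ acts as an inverse temperature. Curvature makes each proposal raise the energy by about $k\sigma_t^2/2$. The ceiling prevents these increases from accumulating, so the accepted moves must lean against the gradient by enough to cancel them. The rule has almost no influence on the components orthogonal to the gradient, because they hardly affect the energy.

Theorem 7.1 makes this precise when $|L|$ and $\Delta$ are much smaller than $U_{\min}^{(t)}$. Consider a block $v$ of $y$, of fixed dimension, that enters $L$ through its own term $V(v)$. After a small change of coordinates $v\mapsto\bar v$, a move has the form
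$$\bar v'\approx\bar v-\tfrac12\sigma_t^2\beta_t\nabla V(\bar v)+\sigma_t\eta, \tag{3}$$
where $\eta$ is nearly standard Gaussian and nearly independent of whether the move is accepted. This is a Langevin step at temperature $1/\beta_t$, for every choice of $B_t$.

## 3 Convergence rate

Let $\mathcal V$ be the class of $2\pi$-periodic $C^3$ functions with $|V|\le1$, $|V''|\le1$ and $|V'''|\le C_0$. Here $C_0$ is a fixed constant, large enough for $\mathcal V$ to contain the example of Sect. 4.2. These bounds imply $|V'|\le2$. We consider the energies
$$U(x)=\sum_{i=1}^nV_i(y_i)+\tfrac12|z|^2,\qquad V_i\in\mathcal V, \tag{4}$$
and measure the error by
$$\mathcal E(x)=\sum_{i=1}^n\bigl(V_i(y_i)-\min V_i\bigr)\le U(x)-\min U .$$
This is the error left when the quadratic part is minimized out. A post-minimization by gradient flow from $x$ ends with an error of at most $\mathcal E(x)$.

The class is easy for methods that use its structure. A grid search in each coordinate separately gives $\mathcal E=O(n^3/N^2)$ with $N$ evaluations.

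Let $N$ be the number of iterations, and put $\ell=\log N$. We assume
$$N\ge d,\qquad n\ge\ell^5,\qquad k\ge(n+\Delta)\ell^{12}. \tag{5}$$
A start with independent uniform $y_i$ and standard Gaussian $z$ satisfies the initial conditions of both theorems below with probability tending to one.

Theorem 7.2 gives an energy of the form (4) on which every $\Delta$-shrinking search has, with probability at least $1-N^{-5}$,
$$\min_{t\le N}\mathcal E(x_t)\ge c\,n\,\frac{\log\log N}{\log N}. \tag{6}$$

Theorem 7.3 concerns record-to-record travel with a constant margin $\Delta\ge3$, step size $1/d$ and $N\ge d^{12}$. For every energy of the form (4), with probability at least $1-1/\ell$,
$$\log N-3\log d\le\Delta\beta_N\le\log N+2\Delta. \tag{7}$$
Moreover,
$$\frac1N\sum_{t<N}E\,\mathcal E(x_t)\le C\,n\,\frac{\log\log N}{\log N}. \tag{8}$$
So (6) is sharp up to a constant factor, and a constant margin is rate optimal.

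## 4 Two illustrative examples

### 4.1 An MLP with redundant inputs

Consider an MLP with $M$ hidden units, smooth activation functions and weight decay. Scale the energy so that the penalty is $|x|^2/2$. Suppose that the training inputs span a subspace of codimension $j$. Each hidden unit then has $j$ directions in weight space that do not affect the loss.

After a rotation, which preserves the Gaussian proposal, the energy has exactly the form (1) with $k=Mj$. Fix the training set within its span and let $j$ grow. Theorem 7.1 then applies with $v=y$, for $y$ in any fixed bounded set and temperatures in the range (A$_3$). In this regime the moves of ASAMC satisfy (3), whatever the data and the adaptive weights.

### 4.2 A multiple local minima problem

We now define the energy used in (6). Put $\epsilon=0.01$ and $b=\pi-\epsilon/2$. Fix a smooth, even, $2\pi$-periodic function $V_0$ and constants $h\in(0,1)$, $\rho\in(0,\epsilon/4)$ such that $0\le V_0\le h$, $|V_0''|\le1$, and:

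- $V_0=0$ on $[0,2]$;
- $V_0$ is nondecreasing on $[2,2+\epsilon]$ and equals $h$ on $[2+\epsilon,\pi-\epsilon]$;
- $V_0(y)=(y-b)^2/2$ for $|y-b|\le\rho$;
- $V_0(y)=(y-\pi)^2/4$ for $|y-\pi|\le\rho$.

To construct it, take a smooth even $F$ with $0\le F\le1$ and $|F''|\le1$ that equals $y^2/2$ near zero and $1$ for large $|y|$. For small $h$, use $hF((y-b)/\sqrt h)$ and $hF((y-\pi)/\sqrt{2h})$ as the two wells.

Fix a smooth, even, periodic $\phi$ with $0\le\phi\le1$ and $\phi(\pi)=1$, supported within distance $\rho$ of the odd multiples of $\pi$. Set
$$K=\frac{2700}{\rho^2},\qquad\delta=\frac{\log\ell}{5K\ell},\qquad V=V_0-\delta\phi. \tag{9}$$
For large $\ell$ we have $V\in\mathcal V$ and $\min V=-\delta$. On $[0,\pi]$, the function $V$ is negative only within distance $2\sqrt\delta$ of $\pi$.

Every barrier of $V$ has height below 1, and the basin of its global minimum has constant width. Nevertheless, take $n=\lceil d^{1/3}\rceil$ and $N=\lceil\exp(d^{1/20})\rceil$, with $d$ large. By (6), a shrinking search with $\Delta\le d^{1/4}$ stays more than $d^{1/4}$ above the global minimum for $N$ iterations, with high probability. In particular, ASAMC does not enter its target set $\{U<\min U+\Delta\}$ during that time.

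## 5 Discussion and future work

There is no conflict with the rate $1/\sqrt t$ of Liang (2007), which is asymptotic for a fixed problem. Section 4.2 shows that the asymptotic regime can begin only after a stretched exponential number of iterations, even when the barriers are lower than the margin.

Liang (2007) reported that margins between 5 and 10 worked well on problems of quite different sizes. Equation (7) suggests a reason. The margin plays the role of the constant in a logarithmic cooling schedule, so it should be compared with the height of a single barrier and need not grow with the dimension.

Three restrictions should be kept in mind.

- The lower bound covers isotropic Gaussian proposals and their scale mixtures. It does not cover the single-weight ("type I") moves that Liang also used in his experiments, or moves that return to a stored state.
- The margin must satisfy (5). The bound therefore says nothing about SAMC without shrinkage.
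- Theorem 7.1 applies to MLPs, but the rate theorems concern the class (4). We do not claim that (9) is an MLP loss.

Removing any of these restrictions would be of interest.

## 6 Conclusion

On the separable energies (4), under condition (5) and for $N\ge d^{12}$, the minimax error of shrinking searches from a typical random start has order $n\log\log N/\log N$, provided a margin of 3 is allowed. Neither adaptive weights nor a decreasing margin improves this order. A constant margin attains it by producing logarithmic cooling.

## Appendix

Section 7.1 fixes notation and recalls three standard inequalities. Section 7.2 proves the three theorems.

### 7.1 Notation and published results

Throughout, $\ell$ is sufficiently large and $D=k\ell^{-12}$. The letters $c,C$ denote positive constants. These constants, and the required size of $\ell$, may depend on $q$ and $K_1$ in Theorem 7.1 and on $\Delta$ in Theorem 7.3. In Theorem 7.2 they are absolute.

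A quantity is *negligible* if its absolute value is at most $e^{-c\ell^2}$. A negligible quantity multiplied by a fixed power of $N=e^\ell$ is negligible.

We use the following facts.

- A standard normal variable satisfies $P(\xi>a)\le e^{-a^2/2}$ for $a\ge0$.
- A chi-square variable with $j$ degrees of freedom satisfies $P(|\chi-j|>2\sqrt{ja}+2a)\le2e^{-a}$ for $a\ge0$ (Laurent and Massart 2000).
- A uniform unit vector $e\in\mathbb R^k$ satisfies $E\exp(a\cdot e)\le\exp(|a|^2/(2k))$ for $a\in\mathbb R^k$.

For a proposal $x'=x+\sigma\xi$, let $\xi^z$ be the $z$-part of $\xi$. Let $\zeta$ be its component along $z$, or along a fixed direction if $z=0$, and put $\chi=|\xi^z|^2-\zeta^2$. With $r=|z|$ and $r'=|z'|$,
$$r'^2=(r+\sigma\zeta)^2+\sigma^2\chi. \tag{10}$$
If $k\ge\ell^{17}$, which follows from (5), then the event
$$|\zeta|\le\ell,\qquad|\chi-k|\le\ell\sqrt k \tag{11}$$
fails with negligible probability.

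### 7.2 Three theorems for shrinking searches

The first lemma shows that large steps can be ignored.

**Lemma 7.1** *Let $U$ have the form (1), with $k\ge\ell^{17}$ and $L\ge-D$. Suppose that $L(y)\le D$ and $U(x)\le k+D$. If (11) holds and $U(x')\le U(x)+D$, then $\sigma\le5\ell^{-6}$.*

*Proof* The assumptions give $r^2\le4k$ and $r'^2\le r^2+6D$. By (10) and (11),
$$\sigma^2k/2\le2r\sigma\ell+6D.$$
Hence either $\sigma\le16\ell/\sqrt k$ or $\sigma^2\le24\ell^{-12}$. Both imply the claim. □

Now write $y=(v,y^\circ)$ with $v\in\mathbb R^q$. Suppose that $L(y)=V(v)+W(y^\circ)$, where $W$ is measurable and may be absent. Let $K_1\ge1$, and consider the following conditions at a point $x$.

(A$_1$) $V$ is $C^3$, and its derivatives of orders one to three are bounded by $K_1$ on the unit ball around $v$.

(A$_2$) $L\ge-D$ everywhere, and $L(y)\le D$.

(A$_3$) $|U(x)-u|\le D$ for a level $u>0$ such that $\beta=k/(2u)$ lies in $[1/2,K_1\ell]$.

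Let $\Theta_s$ be the flow of the equation $\dot v=\nabla V(v)$, and define
$$\bar v=\Theta_s(v),\qquad s=\log(\sqrt{2u}/|z|). \tag{12}$$
Thus $\bar v$ is obtained by following the gradient line of $U$ through $x$ until $|z|^2/2=u$. Define $\bar v'$ from $x'$ in the same way, with the same $u$. Put
$$\mathcal L_\beta f=\operatorname{tr}\nabla^2f-\beta\nabla V\cdot\nabla f.$$

**Theorem 7.1** *Assume (A$_1$)–(A$_3$), $k\ge\ell^{17}$ and $\sigma\le5\ell^{-6}$. Let $B$ be any Borel set, $A=1\{U(x')\in B\}$ and $p=EA$. Let $G$ be the event that (11) holds and $\|\xi^v\|_\infty\le\ell$. Then $|\bar v-v|\le C\ell^{-11}$, and there is a centered Gaussian vector $\eta$ with covariance $I+O(\ell^{-11})$ such that the following hold.*

(i) *On $G$,*
$$\bar v'=\bar v-\tfrac12\sigma^2\beta\nabla V(\bar v)+\sigma\eta+O(\sigma^2\ell^{-4}).$$

(ii) *For $|\eta|\le\ell$, we have $E[A\mid\eta]=(1+O(\sigma\ell^{-5}))p$, up to a negligible term.*

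(iii) *Let $f$ be $C^3$, with $|D^jf|\le\ell^{j-1}\omega$ for $j=1,2,3$ within distance $1/\ell$ of $\bar v$. Let $G'\subset G$ fail with negligible probability. Then, up to $\omega$ times a negligible term,*
$$E\bigl[A1_{G'}(f(\bar v')-f(\bar v))\bigr]=\tfrac12\sigma^2p\,\{\mathcal L_\beta f(\bar v)+O(\omega/\ell)\}.$$

*Proof* Conditions (A$_2$) and (A$_3$) give $|r^2/2-u|\le2D$. Hence
$$|s|\le C\ell^{-11},\qquad r\ge c\sqrt{k/\ell}\ge c\ell^8,\qquad k/r^2=\beta+O(\ell^{-10}).$$
In particular $|\bar v-v|\le C\ell^{-11}$. Put $\gamma=\log(r'/r)$. By (10), on $G$,
$$\gamma=\sigma\zeta/r+\tfrac12\sigma^2\beta+O(\sigma^2\ell^{-6}),\qquad|\gamma|\le C\sigma\ell^{-5}. \tag{13}$$

We have $\bar v'=\Theta_{s-\gamma}(v+\sigma\xi^v)$. The Jacobian $J=D\Theta_s(v)$ satisfies $J=I+O(|s|)$ and $J\nabla V(v)=\nabla V(\bar v)$. At a small time $s'$, the second spatial derivative of $\Theta_{s'}$ is $O(|s'|)$, and the second derivatives involving time are bounded. Taylor's formula therefore gives
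$$\bar v'-\bar v=J\bigl(\sigma\xi^v-\gamma\nabla V(v)\bigr)+O\bigl((|s|+|\gamma|)\sigma^2\ell^2+|\gamma|\sigma\ell+\gamma^2\bigr).$$
Define
$$g=\nabla V(v)/r,\qquad\eta_0=\xi^v-\zeta g,\qquad\eta=J\eta_0. \tag{14}$$
The covariance of $\eta$ is $J(I+gg^T)J^T=I+O(\ell^{-11})$. Substituting (13) proves (i).

For (ii), put $\nu=\zeta+g\cdot\xi^v$. The variables $\nu$ and $\eta_0$ are jointly Gaussian and uncorrelated, hence independent. The linear map $(\xi^v,\zeta)\mapsto(\eta_0,\nu)$ is the identity plus a skew-symmetric map, so its inverse has norm at most one.

Condition on $\chi$ and on the proposed value of $y^\circ$. These are independent of $(\eta_0,\nu)$. We can then write $U(x')=u_0+\sigma r(\nu+R)$, where $u_0$ is constant and
$$\sigma rR=V(v+\sigma\xi^v)-V(v)-\sigma\nabla V(v)\cdot\xi^v+\tfrac12\sigma^2\zeta^2.$$
For $|\eta_0|,|\nu|\le2\ell$ we have $|R|\le C\sigma\ell^2/r$ and $|\partial_\nu R|\le C\sigma\ell/r$.

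Fix such an $\eta_0$. The map $\nu\mapsto\nu+R$ is a diffeomorphism from $[-2\ell,2\ell]$ onto an interval containing $[-\ell,\ell]$. It carries the density $\varphi$ of $\nu$ to $(1+O(\sigma\ell^3/r))\varphi$. Up to a negligible term, the conditional acceptance probability is therefore
$$(1+O(\sigma\ell^{-5}))\int_{-\ell}^{\ell}1\{u_0+\sigma r\nu\in B\}\varphi(\nu)\,d\nu.$$
The integral does not depend on $\eta_0$. Average over the variables on which we conditioned, and compare with the average over $\eta_0$ as well. This proves (ii).

For (iii), on $G$ we have $|\eta|\le C\ell$ and $|\bar v'-\bar v|\le C\sigma\ell\le1/\ell$. By (i) and Taylor's formula,
$$f(\bar v')-f(\bar v)=\sigma\nabla f\cdot\eta+\tfrac12\sigma^2\bigl(\eta^T\nabla^2f\,\eta-\beta\nabla V\cdot\nabla f\bigr)+O(\sigma^2\omega/\ell), \tag{15}$$
with derivatives evaluated at $\bar v$. The largest error is the cubic term, which is $O(\ell^2\omega(\sigma\ell)^3)$. By (ii), up to negligible terms,
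$$E[A\eta]=O(\sigma\ell^{-5}p),\qquad E[A\eta\eta^T]=p\,(I+O(\ell^{-11})).$$
By the Cauchy–Schwarz inequality, inserting $1_{G'}$ changes these expectations negligibly. Taking expectations in (15) completes the proof. □

*Remark* Part (ii) has a relative error that vanishes with $\sigma$. This is what allows arbitrarily small steps, and it is the reason for the change of coordinates (12).

For the lower bound we need a test function. Let $V$, $K$ and $\delta$ be as in (9). Define
$$w(y)=e^{-\beta(h-V(y))},\qquad m(y)=\Bigl(1+\frac{\delta^{1/4}}{\sqrt{1+\delta+\cos y}}\Bigr)\sin y.$$
On $[0,\pi]$, let $w^+=w$ on $[0,\pi-\epsilon]$ and $w^+=1$ on the rest. Put
$$Z=\int_0^\pi w^+m,\qquad\Psi_\beta(y)=\frac1Z\int_0^ywm.$$
The function $\Psi_\beta$ is smooth, even and $2\pi$-periodic. Below, $\|y\|$ denotes the distance from $y$ to $2\pi\mathbb Z$.

**Lemma 7.2** *For $1/2\le\beta\le K\ell$ the following hold.*

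(a) *$0\le\Psi_\beta(y)\le(1-\cos y)/2$. If $\|y\|\ge\pi-2\epsilon$, then $\Psi_\beta(y)\ge0.99$.*

(b) *$|\Psi_\beta^{(j)}(y')|\le C\ell^{j-1}w(y)$ for $j=1,2,3$ and $|y'-y|\le1/\ell$.*

(c) *$\mathcal L_\beta\Psi_\beta+w/60\le2Z^{-1}e^{-\beta h}(0.55-\Psi_\beta)$.*

(d) *For each $y$, the function $s\mapsto\Psi_{\beta e^{2s}}(\Theta_{-s}(y))+4\epsilon(\beta e^{2s})^{-1/2}$ is nonincreasing for $s\ge0$.*

*Proof* By symmetry it suffices to consider $0\le y\le\pi$. There $\sin y\le m\le\sin y+\sqrt2\,\delta^{1/4}$. Since $w^+=1$ on $[2+\epsilon,\pi]$, we have $1/2\le Z\le3$.

(a) The function $w^+m/\sin y$ is nondecreasing. The density $w^+m/Z$ therefore stochastically dominates the density $(\sin y)/2$. As $w\le w^+$, this gives the upper bound. For $y\ge\pi-2\epsilon$,
$$1-\Psi_\beta(y)\le Z^{-1}\int_{\pi-2\epsilon}^\pi m\le12\epsilon^2<0.01.$$

(b) Direct differentiation gives $|m|\le C$, $|m'|\le C\delta^{-1/4}$ and $|m''|\le C\delta^{-3/4}$. The last two bounds are at most $C\ell$. The claim follows because $\Psi_\beta'=wm/Z$ and the first two derivatives of $\log w$ are $O(\ell)$.

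(c) We have $\mathcal L_\beta\Psi_\beta=wm'/Z$. With $Q=1+\delta+\cos y$,
$$m'=\cos y+\frac{\delta^{1/4}}{2\sqrt Q}\Bigl(1+\cos y-\frac{\delta(1-\cos y)}{Q}\Bigr)\le\cos y+\delta^{1/4}. \tag{16}$$
We claim that
$$w\,(m'+0.05)\le e^{-\beta h}(\cos y+0.1). \tag{17}$$
There are three cases.

- If $y\le2$, then $w=e^{-\beta h}$, and (16) suffices.
- If $y>2$ and $V(y)\ge0$, then $w\ge e^{-\beta h}$ and $m'+0.05\le\cos y+0.1<0$.
- If $V(y)<0$, then $Q\le3\delta$, and the identity in (16) gives $m'+0.05\le-\delta^{-1/4}/11$. Also $w\ge e^{-\beta h}e^{-\beta\delta}\ge e^{-\beta h}\ell^{-1/5}$. Since $\ell^{-1/5}\delta^{-1/4}\to\infty$, the left side of (17) is at most $-e^{-\beta h}$.

Now (c) follows from (17), the bound $Z\le3$, and the inequality $\cos y\le1-2\Psi_\beta$ from (a).

(d) We first show that $\Psi_\beta(y)$ is nonincreasing in $\beta$. For $y\le\pi-\epsilon$, it is the distribution function of the density $w^+m/Z$. Increasing $\beta$ multiplies that density by a nondecreasing function, and so lowers its distribution function. For $y>\pi-\epsilon$,
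$$1-\Psi_\beta(y)=\frac1Z\Bigl(\int_{\pi-\epsilon}^\pi m-\int_{\pi-\epsilon}^ywm\Bigr).$$
The bracket is nonnegative and nondecreasing in $\beta$, while $Z$ is nonincreasing.

It remains to bound the contribution $-V'\Psi_\beta'$ of the flow. It is nonpositive on $[0,\pi-\epsilon]$. On $[\pi-\epsilon,\pi]$ we have $m\le2\epsilon$. The bounds $V\le h$ and $V''\ge-1$ imply $|V'|^2\le2(h-V)$, and hence $|V'|w\le\beta^{-1/2}$. Thus $-V'\Psi_\beta'\le4\epsilon\beta^{-1/2}$ for every $\beta>0$. The derivative of the second term in (d) cancels this bound. □

**Theorem 7.2** *Assume (5), with $N$ sufficiently large. Let $U$ be the energy (4) with every $V_i$ equal to the function $V$ of (9). Suppose that*
$$U(x_0)\le k,\qquad\sum_{i=1}^n\cos y_{0,i}\ge-n/10.$$
*Then for every $\Delta$-shrinking search, with probability at least $1-N^{-5}$,*
$$\mathcal E(x_t)\ge n\delta/4\quad\text{for all }t\le N.$$
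*On the same event, the bound holds along the gradient descent flow started from any of these states.*

*Proof* Let $\mathcal F_t$ contain everything determined before $\xi_t$ is drawn. Every shrinking search satisfies $0\le U(x_t)-U_{\min}^{(t)}\le\Delta$, and (5) gives $n+\Delta\le D$. So Lemma 7.1 applies at every iteration.

Let $G_t$ be the event that (11) holds at iteration $t$ and that all $y$-components of $\xi_t$ are at most $\ell$ in absolute value. It fails with negligible conditional probability. On $G_t$, an accepted move has $\sigma_t\le5\ell^{-6}$ and changes each $y_i$ by at most $5\ell^{-5}$.

Let $\tau$ be the first $t$ with $\beta_t>K\ell$. We show that many coordinates stay away from the global well before $\tau$, and that they cannot reach it afterwards.

*Step 1: before $\tau$.* For $t<\tau$, conditions (A$_1$)–(A$_3$) hold for each block $v=y_i$, with $u=U_{\min}^{(t)}$. Define $\bar y_{t,i}$ by (12) at this level, and set
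$$S_t=\sum_{i=1}^n\Psi_{\beta_t}(\bar y_{t,i})+4\epsilon n\beta_t^{-1/2}.$$
Since $\beta_t\ge1/2$, the last term is at most $0.06n$. If $\tau>0$, Lemma 7.2(a) and the initial condition give $S_0\le0.62n$.

Condition on $\mathcal F_t$, with $t<\tau$ and $\sigma=\sigma_t\le5\ell^{-6}$, and drop the index $t$. Let $A$ indicate acceptance, let $p=EA$, and put
$$H=\sum_i\bigl(\Psi_\beta(\bar y_i')-\Psi_\beta(\bar y_i)\bigr),\qquad\Omega=\sum_iw(\bar y_i)\le n.$$
If the move sets a new record, the change of level replaces $(\beta,\bar y_i')$ by $(\beta e^{2s},\Theta_{-s}(\bar y_i'))$ for some $s>0$. By Lemma 7.2(d),
$$S_{t+1}\le S_t+AH\quad\text{if }t+1<\tau. \tag{18}$$

By (14), the sum $\sum_i\Psi_\beta'(\bar y_i)\eta_i$ is a centered Gaussian variable. Its variance is at most $C(\Omega+\Omega^2/r^2)\le C\Omega$. Let $G_t'$ be the part of $G_t$ on which this sum lies within $\ell$ standard deviations of zero. On $G_t'$, (15) and Lemma 7.2(b) give
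$$|H|\le C\sigma\ell\sqrt\Omega+C\sigma^2\ell^3\Omega.$$
Take $\lambda=\ell^2/n$. Since $n\ge\ell^5$, on $G_t'$ we have $\lambda|H|\le1$ and
$$\lambda H^2\le C\sigma^2\Omega\,(\ell^4/n+\sigma^2\ell^8)\le C\sigma^2\Omega/\ell.$$
Use $e^a\le1+a+a^2$ for $|a|\le1$, then Theorem 7.1(iii), and then Lemma 7.2(c). Up to a negligible term,
$$
\begin{aligned}
E\bigl[A1_{G_t'}(e^{\lambda H}-1)\bigr]
&\le\tfrac12\lambda\sigma^2p\sum_i\bigl(\mathcal L_\beta\Psi_\beta+Cw/\ell\bigr)(\bar y_i)\\
&\le\lambda\sigma^2p\,Z^{-1}e^{-\beta h}\Bigl(0.55n-\sum_i\Psi_\beta(\bar y_i)\Bigr).
\end{aligned}\tag{19}
$$
The last expression is nonpositive when $S_t\ge0.62n$. If $\sigma_t>5\ell^{-6}$, put $G_t'=G_t$; no move is accepted on this event.

Let $M_t=\exp\{\lambda(S_t-0.7n)\}$, stopped when it first reaches 1 or more. If it has not yet been stopped, set it permanently to zero at time $\tau$, or at time $t+1$ when $G_t'$ fails. Then $M_0\le e^{-0.08\ell^2}$.

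The conditional expected increase of $M_t$ is always bounded by a negligible quantity. When $S_t\ge0.62n$, this follows from (18) and (19). Otherwise it follows from $M_t\le e^{-0.08\ell^2}$ and $\lambda|H|\le1$. Thus $EM_N$ is negligible. By Markov's inequality, outside an event of negligible probability, $S_t<0.7n$ for all $t<\tau$ with $t\le N$.

By Lemma 7.2(a), at each such time at least $n/4$ coordinates have $\|\bar y_{t,i}\|<\pi-2\epsilon$. Since $|\bar y_{t,i}-y_{t,i}|$ is small and single moves are small on $G_t$, it follows that, outside an event of negligible probability,
$$\#\{i:\|y_{t,i}\|<\pi-\epsilon\}\ge n/4\quad\text{for all }t\le\min(\tau,N). \tag{20}$$
If $\tau=0$, then (20) follows directly from the initial condition.

*Step 2: after $\tau$.* Condition on $\mathcal F_\tau$, with $\tau\le N$. For $t\ge\tau$,
$$|z_t|^2\le k/(K\ell)+2D\le2k/(K\ell).$$
Fix $i$ with $\|y_{\tau,i}\|<\pi-\epsilon$. After a translation by a multiple of $2\pi$, we may assume that $|y_{\tau,i}|<b$. We bound the probability that this coordinate reaches $b+\rho/2$.

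Put $P=(y_i-b,z)\in\mathbb R^{k+1}$, and let $\vartheta$ be the first coordinate of $P/|P|$. If $P=0$, use in place of $P/|P|$ a fixed unit vector with first coordinate zero. Define
$$\Phi=\min\{1,\exp(\sqrt{k\ell}\,\vartheta-15\ell)\}.$$
If $y_i\le b$, then $\Phi\le N^{-15}$. If $y_i\ge b+\rho/2$, then $\vartheta\ge(\rho/2)\sqrt{K\ell/(3k)}$, and the choice of $K$ gives $\Phi=1$.

We claim that, while $\Phi<1$, its conditional expected increase in one iteration is at most $3N^{-8}$. If $\sigma_t>5\ell^{-6}$ or $y_i\le b-\rho/2$, this follows at once from the properties of $G_t$.

In the remaining case, $|y_i-b|<\rho/2$, and on $G_t$ the proposal has $|y_i'-b|\le\rho$. At a negligible cost, we may therefore replace $V(y_i')$ by $(y_i'-b)^2/2$ in the acceptance test. The test then depends on the proposed vector $P'$ only through $|P'|$.

Decompose the Gaussian increment of $P$ as $\sigma_t(\nu P/|P|+\xi_\perp)$, with $\xi_\perp$ orthogonal to $P/|P|$. Condition further on $\nu$, on $|\xi_\perp|$ and on the other proposed coordinates. This determines the decision. It also determines the number $a=(|P|+\sigma_t\nu)/|P'|$ in the representation
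$$P'/|P'|=a\,P/|P|+\sqrt{1-a^2}\,e,$$
while $e$ remains uniform on the unit sphere of a $k$-dimensional space. Consequently,
$$E\exp(\sqrt{k\ell}\,\vartheta')\le\exp\bigl(a\sqrt{k\ell}\,\vartheta+\tfrac12(1-a^2)\ell\bigr).$$
We distinguish three ranges of $a$.

- If $a\ge0$, the exponent is at most $a\sqrt{k\ell}\,\vartheta+(1-a)\ell$. By convexity, $E\Phi'\le\Phi+N^{-14}$.
- If $-6\sqrt{\ell/k}\le a<0$, the exponent is at most $7\ell$. Hence $E\Phi'\le N^{-8}$.
- If $a<-6\sqrt{\ell/k}$, then $\nu<-4\sqrt\ell$ or $|\xi_\perp|^2<k/2$. This has probability at most $N^{-8}$ plus a negligible term.

The claim follows.

Stop $\Phi$ when it reaches 1. We find that $y_i$ reaches $b+\rho/2$ by time $N$ with probability at most $N^{-15}+3N^{-7}\le4N^{-7}$. By symmetry, the same bound holds for $-b-\rho/2$. A union bound over the coordinates costs at most $8N^{-6}$.

Combining this with (20), with probability at least $1-N^{-5}$, every state $x_t$ with $t\le N$ has at least $n/4$ coordinates with $\|y_{t,i}\|<b+\rho/2$. Each of these has $V\ge0$ and contributes at least $\delta$ to $\mathcal E$. Since $V'(b+\rho/2)>0$, the gradient descent flow keeps them in that region. □

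**Theorem 7.3** *Fix $\Delta\ge3$. Assume (5) and $N\ge d^{12}$, with $N$ sufficiently large. Let $U$ be any energy of the form (4), and let $k/4\le U(x_0)\le k$. Then record-to-record travel with margin $\Delta$ and step size $\sigma=1/d$ satisfies (7) with probability at least $1-1/\ell$, and it satisfies (8).*

*Proof* Let $\tau_0,\tau_1,\tau_2$ be the first times at which $\beta_t$ is at least
$$(\ell-3\log d)/\Delta,\qquad\ell/\Delta+1,\qquad\ell/\Delta+2,$$
respectively. Write $T_t=U(x')-U(x_t)$ for the proposed change of energy.

*Step 1: the cooling schedule.* A coordinate $z_j$ contributes exactly $\sigma z_j\xi_j+\sigma^2\xi_j^2/2$ to $T_t$. A coordinate $y_i$ contributes $\sigma V_i'(y_i)\xi_i$, with an error of at most $\sigma^2\xi_i^2/2$. For $t<\tau_2$,
$$|\nabla U(x_t)|^2=k/\beta_t+O(n+\Delta).$$
Gaussian integration therefore gives, for $1\le\lambda\le\ell$,
$$\log E[e^{-\lambda T_t}\mid\mathcal F_t]=\tfrac12\lambda\sigma^2k\,\{\lambda/\beta_t-1+O(\ell^{-11})\}. \tag{21}$$
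Also $|T_t|\le\sigma|\nabla U(x_t)\cdot\xi_t|+\sigma^2|\xi_t|^2/2$. It follows that $E[e^{\lambda|T_t|}\mid\mathcal F_t]\le C$, and that the event $\lambda|T_t|>1$ contributes a negligible amount to this expectation.

Define
$$Q_t=\exp\{\lambda(U_{\min}^{(t)}+\Delta-U(x_t))\}\in[1,e^{\lambda\Delta}],\qquad\mu_t=U_{\min}^{(t)}-U_{\min}^{(t+1)}.$$
Considering separately a rejection, an ordinary acceptance and a new record gives
$$Q_{t+1}=Q_te^{-\lambda T_t}+R_t-e^{\lambda\Delta}(e^{\lambda\mu_t}-1). \tag{22}$$
Here $R_t=Q_t(1-e^{-\lambda T_t})$ after a rejection, and $R_t=0$ otherwise. A rejection implies $Q_t<e^{\lambda T_t}$, so $0\le R_t\le e^{\lambda|T_t|}$.

First take $\lambda=\ell/\Delta$, so that $e^{\lambda\Delta}=N$. For $\tau_1\le t<\tau_2$, the right side of (21) is negative. Summing (22) over these times gives
$$N\lambda\,E\sum_{\tau_1\le t<\tau_2\wedge N}\mu_t\le N+CN.$$
If $\tau_2\le N$, the sum is at least $k/\ell^2$, unless some $\mu_t$ exceeds 1. That exception has negligible probability. Therefore
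$$P(\tau_2\le N)\le C\ell^2/k. \tag{23}$$

Next take $\lambda=(\ell-3\log d)/\Delta+1$, so that $e^{\lambda\Delta}=e^\Delta N/d^3$. For $t<\tau_0$, (21) gives $E[e^{-\lambda T_t}\mid\mathcal F_t]\ge1+\sigma^2k/4$. When $\lambda|T_t|\le1$ we have $e^{\lambda\mu_t}-1\le2\lambda\mu_t$, and in any case $\sum_t\mu_t\le k+n$. Summing (22) now yields
$$\tfrac14\sigma^2k\,E[\tau_0\wedge N]\le C\ell k\,e^{\lambda\Delta}.$$
Hence
$$E[\tau_0\wedge N]\le C\ell N/d. \tag{24}$$
Since $d\ge k\ge\ell^{17}$, (23), (24) and Markov's inequality prove (7). They also show that the expected number of times $t<N$ outside $[\tau_0,\tau_2)$ is at most $N/\ell$.

*Step 2: the error.* Every proposal with $T_t\le0$ is accepted. If $|\xi_t|^2\le2d$, then $T_t\le0$ as soon as $\nabla U(x_t)\cdot\xi_t\le-1$. For $t<\tau_2$ we have $|\nabla U(x_t)|\ge c\ell^8$. The conditional acceptance probability $p_t$ is therefore at least $1/3$.

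For an integer $u$, let $I_u$ be the set of times $t\in[\tau_0,\tau_2\wedge N)$ with $\lceil U_{\min}^{(t)}\rceil=u$. It is an interval between two stopping times. At most $k$ values of $u$ can occur, and for each of them $\beta=k/(2u)$ lies in $[\ell/(2\Delta),\ell/\Delta+2]$. On $I_u$ we apply Theorem 7.1 with the fixed level $u$.

Fix $i$, and put $\hat V=V_i-\min V_i$, so that $0\le\hat V\le2$. Choose a smooth periodic $\varphi\ge0$ with integral one over a period, such that $\varphi\le C\beta$ and $|\varphi'|\le C\beta^2$. Choose it to be supported within distance $1/\beta$ of the translates of one minimizer of $V_i$.

Let $m$ now denote the periodic function determined by
$$m'=2\pi\varphi-1,\qquad\int_0^{2\pi}e^{\beta\hat V}m=0.$$
It has a zero, so $|m|\le4\pi$. Define a periodic function $f$ by $f'=e^{\beta\hat V}m$. Its oscillation is at most $Ce^{2\beta}\le CN^{2/3}$. It satisfies the hypothesis of Theorem 7.1(iii) with $\omega=Ce^{\beta\hat V(\bar y_i)}$.

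Since $\beta\hat V\le2$ on the support of $\varphi$, there is a constant $C_1\ge1$ with
$$\mathcal L_\beta f=e^{\beta\hat V}(2\pi\varphi-1)\le C_1\beta-e^{\beta\hat V}.$$
Use the inequality $e^a\ge a_0(1+a-\log a_0)$ with $a_0=2C_1\beta$. It gives
$$\mathcal L_\beta f+O(\omega/\ell)\le C_1\beta-\tfrac12e^{\beta\hat V}\le C_1\beta^2\Bigl(\frac{\log(2C_1\beta)}{\beta}-\hat V\Bigr).$$

Sum Theorem 7.1(iii) over $t\in I_u$. The increments of $f(\bar y_{t,i})$ telescope, and the exceptional events contribute a negligible amount. We obtain
$$E\sum_{t\in I_u}p_t\hat V(\bar y_{t,i})\le C\,\frac{\log\ell}{\ell}\,E|I_u|+Cd^2N^{2/3}.$$
Now use $p_t\ge1/3$ and $|\bar y_{t,i}-y_{t,i}|\le C\ell^{-11}$, and sum over $u$ and $i$. Since $N\ge d^{12}$, we have $kd^2N^{2/3}\le N/d\le N/\ell$. Thus
$$E\sum_{\tau_0\le t<\tau_2\wedge N}\mathcal E(x_t)\le CnN\,\frac{\log\ell}{\ell}.$$
As $\mathcal E\le2n$, the remaining times contribute at most $2nN/\ell$ by Step 1. This proves (8). □
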